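# A NEARLY LINEAR TIME ALGORITHM FOR THE TRANSPORT RICCATI EQUATION WITH ANISOTROPIC SCATTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic Riccati equation $XCX-XE-AX+B=0$ of transport theory is considered for anisotropic scattering and no angular shift. Its $n\times n$ coefficients are in general not diagonal plus low rank, and the standard methods take $O(n^3)$ arithmetic operations (ops). We assume that the scattering matrix is diagonal in the basis of the orthogonal polynomials of the quadrature rule, as happens when the rule is exact up to twice the degree of the phase function. In this basis the solution is shown to be within $\varepsilon$ of a quasiseparable matrix of order $O(L^2)$, where $L=\log(n/(\varepsilon\omega))$ and $\omega$ is the smallest node. This approximation is computed in factored form in $O(nL^6)$ ops. The constants are the same for every nonnegative phase function and every albedo, including the critical case. They also hold for homogeneous slabs of any thickness.

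For a stack of $K$ different layers, the response to a given illumination is computed in $nK$ ops, up to a polylogarithmic factor which also involves the total thickness. For a phase function of degree $N$, the reflection operator of the undiscretized, azimuthally averaged half-space problem is approximated in $N\operatorname{polylog}(N/\varepsilon)$ ops. All counts refer to exact arithmetic.

**Key words.** nonsymmetric algebraic Riccati equation, transport theory, anisotropic scattering, quasiseparable matrix, matrix geometric mean, fast algorithm

**AMS subject classifications.** 15A24, 65F05, 65F08, 85A25

## 1. Introduction

After discretization of the angular variable, the reflection of radiation by a homogeneous half-space is described by the algebraic Riccati equation

$$XCX-XE-AX+B=0, \tag{1.1}$$

whose $n\times n$ coefficients are

$$A=\tfrac12(M_o+M_e)\Omega^{-1},\quad B=\tfrac12(M_o-M_e),\quad C=\Omega^{-1}B\Omega^{-1},\quad E=A^T, \tag{1.2}$$

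with $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ and

$$\begin{array}{lll}
M_e=U\Lambda_eU^T, & \Lambda_e=\operatorname{diag}(\lambda_0,\lambda_2,\dots,\lambda_{2n-2}), & U=\big(\sqrt{c_i}\,p_{2k}(\omega_i)\big),\\
M_o=V\Lambda_oV^T, & \Lambda_o=\operatorname{diag}(\lambda_1,\lambda_3,\dots,\lambda_{2n-1}), & V=\big(\sqrt{c_i}\,p_{2k+1}(\omega_i)\big).
\end{array} \tag{1.3}$$

Here $i=1,\dots,n$ and $k=0,\dots,n-1$. The nodes $0<\omega_n<\dots<\omega_1<1$ and the weights $c_i>0$, with $\sum_i c_i=1$, are arbitrary. The $p_l$ are the orthonormal polynomials of the rule with nodes $\pm\omega_i$ and weights $c_i/2$, so that $U$ and $V$ are orthogonal.

The numbers $\lambda_l\geqslant0$ describe the medium. Let $P_l$ be the Legendre polynomials. For an albedo $0\leqslant c\leqslant1$ and a phase function $\sum_{l=0}^N(2l+1)\beta_lP_l\geqslant0$ with $\beta_0=1$, one has $\lambda_l=1-c\beta_l$, where $\beta_l=0$ for $l>N$. If the rule integrates polynomials of degree $2N$ exactly against $d\mu/2$ on $[-1,1]$, then $p_l=\sqrt{2l+1}\,P_l$ for $l\leqslant N$, and (1.1) is the usual azimuthally averaged discrete ordinate equation [4]. The Gauss–Legendre rule allows any $N\leqslant 2n-1$. In this situation

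$$M=\begin{bmatrix}E&-C\\-B&A\end{bmatrix} \tag{1.4}$$

is an M-matrix, and the physical solution is the minimal nonnegative one. The case $c=1$ is the critical one.

For isotropic scattering, that is, $N=0$, the matrix $(2x_{ij}/\sqrt{c_ic_j})$ solves the equation of J. Juang and W.-W. Lin [11] with angular shift $\alpha=0$. Then $M$ is diagonal plus rank one and $X$ is Cauchy-like. D. A. Bini, B. Iannazzo and F. Poloni [2] used this to perform a Newton step in $O(n^2)$ ops, and asked whether the cost can be made subquadratic. V. Mehrmann and H. Xu [14] gave explicit formulas for the solution, and T. Li, E. K.-w. Chu, Y.-C. Kuo and W.-W. Lin [13] adapted the doubling algorithm to large equations with low-rank terms.

These methods depend on the low rank of the scattering matrix. This rank is $N+1$, and for the strongly peaked phase functions of clouds or tissues it is of the order of $n$. The solution need not be close to a low-rank matrix either: for pure backscattering it is a multiple of $\Omega$. The standard direct methods, such as those of T. Nakajima and M. Tanaka [16] and of K. Stamnes, S.-C. Tsay, W. Wiscombe and K. Jayaweera [18], use dense linear algebra and take $O(n^3)$ ops per layer.

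For a single illumination one may use an iterative method. M. Schlottbom [17] has proved a uniform rate for diffusion synthetic acceleration in heterogeneous slabs with isotropic scattering. This acceleration fails for forward-peaked scattering, for which J. E. Morel and T. A. Manteuffel [15] designed an angular multigrid method. J. Dölz, O. Palii and M. Schlottbom [5] treat anisotropic problems with a guaranteed contraction factor equal to the albedo. We know of no published nearly linear bound which is uniform in the phase function.

Nevertheless, (1.1) is still determined by $O(n)$ numbers, which was the motivation of [2]. In this paper we show that it can be solved at nearly this cost, whatever the rank of the scattering matrix. The structure which replaces the Cauchy-like one appears in the polynomial basis, where $U^TXU$ is numerically quasiseparable. This gives a direct algorithm, consisting essentially of one banded Cholesky factorization. Its cost is $O(nL^6)$ ops, with $L=\log(n/(\varepsilon\omega_n))$, for every phase function and albedo, and it needs no modification in the critical case. After that, $X$ can be applied to a vector in $O(nL^4)$ ops. The same bounds hold for the reflection and transmission matrices of a homogeneous slab of any thickness.

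We then extend the result in two directions. For $K$ layers with unrelated phase functions, we compute the response to a given illumination at a cost which is nearly linear in the size $nK$ of the input and polylogarithmic in the total thickness. For the half-space we also remove the discretization error, and approximate the exact reflection operator at a cost nearly linear in $N$.

Several ingredients are known. The splitting into even and odd parts is classical [4, 16], and quadrature formulas for the matrix geometric mean are discussed in [10]. Rational approximation has been used to obtain hierarchical structure for Riccati equations in [8], and for spectral projectors of banded matrices in [12]. The main new observation is that the half-range boundary condition, which is dense in the polynomial basis, is a geometric mean of the same kind as the one which describes the medium. Thus both can be placed in a single band matrix.

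Section 2 collects some tools and an inequality for the $\lambda_l$. Section 3 expresses the solution in the polynomial basis, and Section 4 contains the fast algorithm. Stratified media are treated in Section 5 and the continuous equation in Section 6. Section 7 comments on rounding errors, and Section 8 on extensions and open questions.

## 2. Preliminaries

We write $\omega=\omega_n$, $\|\cdot\|$ for the Euclidean norm, and $S[v]=v^TSv$. The notation $S\preceq S'$ means that $S'-S$ is positive semidefinite. All constants in $O(\cdot)$ are absolute, and $0<\varepsilon\leqslant1/2$. Square roots, comparisons and integer parts count as ops.

For $F$ positive definite, $\Lambda$ positive semidefinite and a continuous function $h$ on $[0,\infty)$, set

$$h(F,\Lambda)=F^{1/2}\,h(F^{-1/2}\Lambda F^{-1/2})\,F^{1/2}.$$

For $h(z)=\sqrt z$ this is the *geometric mean* $Z=F\#\Lambda$. It satisfies $ZF^{-1}Z=\Lambda$ and is monotone in both arguments [1, Ch. 4].

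A symmetric matrix is *quasiseparable of order $r$* if all its submatrices lying strictly below the diagonal have rank at most $r$. These ranks are subadditive under sums and products. For the inverse of a block tridiagonal matrix with $b\times b$ blocks, the submatrices strictly below the block diagonal have rank at most $b$ [21].

The recurrence $xp_l=a_{l+1}p_{l+1}+a_lp_{l-1}$ shows that

$$T=V^T\Omega U$$

is upper bidiagonal, with $T_{kk}=a_{2k+1}$ and $T_{k,k+1}=a_{2k+2}$. Its singular values are the $\omega_i$. The $a_l$ are read off the continued fraction of $\sum_i c_ix/(x^2-\omega_i^2)$, which the fast Euclidean algorithm computes in $O(n\log^2n)$ ops [7, Chs. 10–11]. Products with $U$ and $U^T$ are discrete polynomial transforms, and they cost $O(n\log^2n)$ ops for arbitrary nodes [3, 6].

We use twice the following consequence of Cauchy's estimates.

**Lemma 2.1.** *Let $a>0$. A function which is analytic and bounded by $1$ in the disk $\mathbb D_a=\{t:|t-3a/2|<a\}$ differs on $[a,2a]$ by at most $2^{1-m}$ from a polynomial of degree less than $m$.*

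Note that $\mathbb D_a$ lies in the sector $|\arg t|<\pi/4$.

We call *scattering law* a sequence

$$\lambda_l=a+\int_{-1}^1\frac{1-P_l(t)}{1-t}\,d\rho(t),\qquad l\geqslant0, \tag{2.1}$$

where $a\geqslant0$, $\rho$ is a finite nonnegative measure, and $\lambda_1>0$. A nonnegative phase function, polynomial or not, gives $a=1-c$ and a density for $\rho$ equal to $c(1-t)/2$ times the phase function. An atom at $t=1$ gives the Fokker–Planck operator.

**Lemma 2.2.** *Let $\nu_l=l(l+1)$. Every scattering law satisfies $\lambda_l\leqslant\max(1,\nu_l/2)\lambda_1$ for all $l$, and*

$$\lambda_{l'}\leqslant32\max(1,\nu_{l'}/\nu_l)\,\lambda_l$$

*for all $l,l'\geqslant1$ of the same parity.*

*Proof.* On $[-1,1]$ we have $|P_l|\leqslant1$, $|P_l'|\leqslant P_l'(1)=\nu_l/2$ and $|P_l''|\leqslant P_l''(1)\leqslant\nu_l^2/8$. The first claim follows from the bound on $P_l'$.

For $l\geqslant1$ and $0\leqslant t\leqslant1$, let $w_l(t)=\min(1,\nu_l(1-t))$. Then $1-P_l\leqslant2w_l$. By Legendre's equation, the classical auxiliary function $P_l^2+(1-t^2)P_l'^2/\nu_l$ [19, §7.3] has derivative $2tP_l'^2/\nu_l$. For $1-1/\nu_l\leqslant s\leqslant1$ we have $s\geqslant1/2$ and $P_l'(s)\geqslant3\nu_l/8$. Therefore

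$$1-P_l(t)^2\geqslant\frac2{\nu_l}\int_t^1sP_l'(s)^2\,ds\geqslant\frac9{64}\,w_l(t),$$

so that $1-|P_l|\geqslant w_l/16$ on $[0,1]$.

For $t<0$, set $w_l(t)=w_l(|t|)$ if $l$ is even, and $w_l(t)=1$ if $l$ is odd. In the odd case $1-P_l(t)=1+P_l(|t|)\geqslant1/16$, because either $w_l(|t|)=1$ or $P_l(|t|)\geqslant1/2$. Hence

$$w_l/16\leqslant1-P_l\leqslant2w_l\quad\text{on }[-1,1].$$

For indices of the same parity, $w_{l'}\leqslant\max(1,\nu_{l'}/\nu_l)w_l$. Substituting in (2.1) completes the proof. □

Multiplying all the $\lambda_l$ by a positive constant does not change the solutions of (1.1), and amounts to changing the unit of depth. If a scattering law is scaled so that $\lambda_1=32$, then for indices less than $2n$ the lemma gives

$$0\leqslant\lambda_l\leqslant\kappa\ \text{ for all } l,\qquad \lambda_l\geqslant1\ \text{ for odd } l, \tag{2.2}$$

$$\lambda_{l'}\leqslant\gamma\lambda_l\ \text{ if } l,l'\geqslant2 \text{ have the same parity and } l/2\leqslant l'\leqslant2l, \tag{2.3}$$

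with $\kappa=64n^2$ and $\gamma=128$. Sections 3 and 4 assume only (2.2), with any $\kappa$. No positive lower bound is required for the even $\lambda_l$, so the critical case $\lambda_0=0$ is included.

## 3. The solution in the polynomial basis

Let $f_+(x),f_-(x)\in\mathbb R^n$ be the downward and upward intensities at depth $x$, with the $i$th entry scaled by $\sqrt{c_i}$. The transport equation is

$$f_+'=-Ef_++C\Omega f_-,\qquad \Omega f_-'=-Bf_++A\Omega f_-. \tag{3.1}$$

Introduce $\phi=U^T(f_++f_-)$, $\psi=U^T\Omega(f_+-f_-)$, and

$$F=T^T\Lambda_o^{-1}T,\qquad G=T^TT,\qquad \Gamma=U^T\Omega U=G\#I.$$

The matrices $F$ and $G$ are tridiagonal, and $(\omega^2/\kappa)I\preceq F\preceq G\preceq I$. By (1.2), the system (3.1) says that $\Omega(f_++f_-)'=-M_o(f_+-f_-)$ and $\Omega(f_+-f_-)'=-M_e(f_++f_-)$. In the new variables,

$$\psi=-F\phi',\qquad \psi'=-\Lambda_e\phi,\qquad 2U^T\Omega f_\pm=\Gamma\phi\pm\psi. \tag{3.2}$$

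**Theorem 3.1.** *Assume (2.2), and let $Z=F\#\Lambda_e$. Then*

$$X=U\big(2\Gamma(\Gamma+Z)^{-1}\Gamma-\Gamma\big)U^T \tag{3.3}$$

*solves (1.1). If all the $\lambda_l$ are positive, it is the only solution for which the eigenvalues of $E-CX$ have positive real parts. If $M$ is a Z-matrix, then $M$ is an M-matrix and $X$ is the minimal nonnegative solution.*

*Proof.* For any $\phi(0)$, the functions $\phi(x)=\exp(-xF^{-1}Z)\phi(0)$ and $\psi=Z\phi$ solve (3.2). They satisfy $(\Gamma+Z)\phi=2\Gamma U^Tf_+$. Hence $f_+(0)$ is arbitrary, and $\Omega f_-=U\Gamma\phi-\Omega f_+=Xf_+$. Substituting in (3.1) gives (1.1), and shows that $E-CX$ is similar to $F^{-1}Z$.

If all the $\lambda_l$ are positive, then $F^{-1}Z$ has positive eigenvalues, and the solutions above are all the decaying solutions of $F\phi''=\Lambda_e\phi$. Any solution of (1.1) with the stated spectral property describes an $n$-dimensional space of decaying solutions through $\Omega f_-=Xf_+$. Thus it is unique.

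Finally, $\operatorname{diag}(\Omega,I)\,M\operatorname{diag}(I,\Omega)$ is symmetric with eigenvalues $\lambda_l$. So if $M$ is a Z-matrix, it is an M-matrix. Adding $\delta>0$ to every $\lambda_l$ adds $\delta\Omega^{-1}$ to $A$ and $E$, and makes $M$ nonsingular. For a nonsingular M-matrix, the minimal nonnegative solution has the above spectral property, and it is bounded by every nonnegative matrix with nonpositive residual [9]. Therefore the minimal solution $X_\delta$ of the perturbed equation is given by (3.3), and it is bounded entrywise by every nonnegative solution of (1.1). Since (3.3) is continuous in $\delta$, the claim follows as $\delta\to0$. □

From now on, *the solution* of (1.1) is the matrix (3.3).

A layer $0\leqslant x\leqslant\tau$ is handled similarly. Let

$$h_+(z)=\sqrt z\tanh(\tau\sqrt z/2),\qquad h_-(z)=\sqrt z\coth(\tau\sqrt z/2),\qquad Z^\pm=h_\pm(F,\Lambda_e),$$

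with $h_-(0)=2/\tau$. Diagonalize $F$ and $\Lambda_e$ by a common congruence and solve the scalar equations. One finds that (3.2) has exactly one solution with given $\phi(0)$ and $\phi(\tau)$, and that

$$\psi(0)\mp\psi(\tau)=Z^\pm\big(\phi(0)\pm\phi(\tau)\big). \tag{3.4}$$

Let $X^\pm$ be the matrix (3.3) with $Z^\pm$ in place of $Z$. Then (3.2) and (3.4) give

$$\Omega\big(f_-(0)\pm f_+(\tau)\big)=X^\pm\big(f_+(0)\pm f_-(\tau)\big).$$

So the reflection and transmission matrices of the layer are $(X^++X^-)/2$ and $(X^+-X^-)/2$.

## 4. The fast algorithm

Both dense matrices $\Gamma$ and $Z$ in (3.3) are functions of a tridiagonal and a diagonal matrix. We approximate these functions by rational ones with positive coefficients, uniformly in $\tau$ and down to $z=0$.

**Lemma 4.1.** *Let $h$ be one of $\sqrt z$, $h_+$, $h_-$, and let $\zeta\geqslant1$, $0<\eta\leqslant1/2$. There is a function*

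$$r(z)=h(0)+\sum_{j=1}^Jw_j\frac z{z+t_j^2},\qquad w_j,t_j>0,\quad J=O(\log^2(\zeta/\eta)),$$

*such that $|r-h|\leqslant\eta$ on $[0,\zeta]$.*

*Proof.* We have

$$h(z)=h(0)+\int_{(0,\infty)}\frac z{z+t^2}\,d\sigma(t).$$

For $\sqrt z$ the measure is $d\sigma=(2/\pi)\,dt$. For $h_\pm$, the partial fraction expansions of $\tanh$ and $\coth$ show that $\sigma$ has mass $4/\tau$ at each point $k\pi/\tau$, where $k>0$ is odd for $h_+$ and even for $h_-$. In all cases $\sigma((0,t])\leqslant2t$.

Let $t_{\min}=\eta/6$, and let $t_{\max}$ be the first number $2^st_{\min}$ which is at least $12\zeta/\eta$. The part $t\leqslant t_{\min}$ of the integral is at most $\eta/3$. The part $t>t_{\max}$ is at most $4\zeta/t_{\max}\leqslant\eta/3$, by integration by parts. We drop both.

Split the rest into $O(\log(\zeta/\eta))$ intervals $(a,2a]$. On each of them replace $\sigma$ by its $m$-point Gauss rule, or keep $\sigma$ if it consists of at most $m$ atoms. On $\mathbb D_a$ we have $\operatorname{Re}t^2>0$, so the integrand has modulus at most $1$. The rule is positive and exact in degree less than $2m$. By Lemma 2.1, its error is at most $4^{1-m}\sigma((a,2a])$. The sum of these errors is at most $8t_{\max}4^{-m}$, which is below $\eta/3$ for some $m=O(\log(\zeta/\eta))$. □

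These rules belong to the Legendre and discrete Chebyshev polynomials, whose Jacobi matrices are explicit. They are needed to $O(\log(\zeta/\eta))$ digits, and bisection supplies all of them in $O(\log^4(\zeta/\eta))$ ops, which is negligible below.

The minimum over $y$ of $(v-y)^2+zy^2/t^2$ is $v^2z/(z+t^2)$. By simultaneous diagonalization,

$$r(F,\Lambda)[v]=\min_{y_1,\dots,y_J\in\mathbb R^n}\Big\{h(0)F[v]+\sum_{j=1}^Jw_j\big(F[v-y_j]+t_j^{-2}\Lambda[y_j]\big)\Big\}. \tag{4.1}$$

Take $\zeta=\kappa^2/\omega^2$, which bounds the eigenvalues of $F^{-1}\Lambda_e$ and of $G^{-1}$. Let $r$ approximate the function $h$ which defines $Z$ (or $Z^\pm$). Let $\widehat r$, with coefficients $\widehat w_j,\widehat t_j$, approximate $\sqrt z$, and let $J$ bound the number of terms in both. Set

$$\widetilde Z=r(F,\Lambda_e),\qquad \widetilde\Gamma=\widehat r(G,I)=\sum_j\widehat w_j\,\widehat t_j^{\,-2}\big(I-(I+\widehat t_j^{\,2}G)^{-1}\big). \tag{4.2}$$

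Since $F,G\preceq I$, we have

$$\|\widetilde Z-Z\|\leqslant\eta,\qquad\|\widetilde\Gamma-\Gamma\|\leqslant\eta. \tag{4.3}$$

Add the two expressions in braces in (4.1), one for $\widetilde Z$ and one for $\widetilde\Gamma$. This gives a quadratic form $\mathcal B$ in $v$ and in the auxiliary vectors $y_j,\widehat y_j$. It is positive definite: if it vanishes, then $\widehat y_j=0$, hence $v=0$, hence $y_j=0$. Its Schur complement on $v$ is $\widetilde\Gamma+\widetilde Z$.

Now group together the $k$th entries of all these vectors, for each $k$. In this ordering $\mathcal B$ is block tridiagonal, with $n$ diagonal blocks of size at most $2J+1$. This leads to Algorithm 1.

```
function Setup(nodes, weights, lambda, epsilon)
  compute T, F, G;
  compute the two rational functions of Lemma 4.1;
  compute the block Cholesky factorization of the form B;
end function

function y = Apply(f)
  b = GammaTilde * (U' * f);          % tridiagonal solves, see (4.2)
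  solve B * [v; aux] = [b; 0];
  y = U * (2 * GammaTilde * v - b);
end function
```
Algorithm 1: Fast solution in factored form

**Theorem 4.2.** *Assume (1.2), (1.3) and (2.2), and let $L=\log(n\kappa/(\varepsilon\omega))$. Let $X$ be the solution of (1.1), or one of the matrices $X^\pm$ of a layer of any thickness. There is a symmetric matrix $\widetilde X$ with $\|X-\widetilde X\|\leqslant\varepsilon$ such that:*

1. *$U^T\widetilde XU$ is quasiseparable of order $O(L^2)$;*
2. *Algorithm 1 computes a representation of $\widetilde X$ in $O(nL^6)$ ops;*
3. *each product $\widetilde Xf$ then costs $O(nL^4)$ ops.*

*For every scattering law, critical or not, one may take $L=\log(n/(\varepsilon\omega))$.*

*Proof.* Let $\eta=\varepsilon\omega^2/18$, so that $J=O(L^2)$. Set $Y=(\Gamma+Z)^{-1}$, $\widetilde Y=(\widetilde\Gamma+\widetilde Z)^{-1}$, and

$$\widetilde X=U(2\widetilde\Gamma\widetilde Y\widetilde\Gamma-\widetilde\Gamma)U^T.$$

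We have $Z,\widetilde Z\succeq0$ and $\omega I\preceq\Gamma\preceq I$. By (4.3),

$$\|Y\|\leqslant1/\omega,\quad\|\widetilde Y\|\leqslant2/\omega,\quad\|\widetilde Y-Y\|\leqslant4\eta/\omega^2,\quad\|\widetilde\Gamma\|\leqslant5/4.$$

Replacing one factor at a time gives

$$\|\widetilde X-X\|\leqslant2\Big(\frac{5\eta}{2\omega}+\frac{5\eta}{\omega^2}+\frac\eta\omega\Big)+\eta\leqslant\varepsilon.$$

By (4.2), $\widetilde\Gamma$ is quasiseparable of order $J$. The matrix $\widetilde Y$ is the principal submatrix of $\mathcal B^{-1}$ obtained by taking one index from each block, so it has order $2J+1$. Hence $U^T\widetilde XU$ has order $5J+1$.

The factorization of $\mathcal B$ takes $O(nJ^3)$ ops, and a solve takes $O(nJ^2)$. A product with $\widetilde\Gamma$ takes $O(nJ)$ ops. Computing $T$ and applying $U$ or $U^T$ take $O(n\log^2n)$. The last claim follows from $\kappa=64n^2$. □

For the Gauss–Legendre rule on $[-1,1]$, or on each half of it, $1/\omega=O(n^2)$. Thus $L=O(\log(n/\varepsilon))$ for every scattering law. If the $n^2$ entries of $\widetilde X$ are wanted explicitly, they cost $O(nL^6+n^2L^4)$ ops.

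## 5. Stratified media

Consider $K$ layers, of thicknesses $\tau_i$ and total thickness $\tau$, discretized with the same rule. Each layer has its own coefficients $\lambda_l^{(i)}$, which satisfy (2.2) and (2.3) with $\gamma=128$. For scattering laws this is achieved by rescaling the depth in each layer. The incoming intensities $f_+(0)$ and $f_-(\tau)$ are given.

Let $\Phi=(\phi_0,\dots,\phi_K)$ collect the values of $\phi$ at the interfaces. By (3.2) and (3.4), the boundary conditions and the continuity of $\psi$ are equivalent to

$$\mathcal A\Phi=b,\qquad b=2\big(U^T\Omega f_+(0),\,0,\dots,0,\,U^T\Omega f_-(\tau)\big), \tag{5.1}$$

where $\mathcal A$ is the symmetric matrix defined by

$$\mathcal A[\Phi]=\Gamma[\phi_0]+\Gamma[\phi_K]+\frac12\sum_{i=1}^K\Big(Z_i^+[\phi_{i-1}+\phi_i]+Z_i^-[\phi_{i-1}-\phi_i]\Big).$$

The outgoing intensities are $U\phi_0-f_+(0)$ and $U\phi_K-f_-(\tau)$.

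Since $h_-(z)\geqslant h_-(0)$, we have $\frac12Z_i^-\succeq\omega^2(\kappa\tau_i)^{-1}I$. Writing $\phi_i$ as $\phi_0$ plus a sum of differences and using the Cauchy–Schwarz inequality yields

$$\mathcal A\succeq\xi I,\qquad\xi=\frac{\omega^2}{(K+1)(1+\kappa\tau)}. \tag{5.2}$$

Replace $\Gamma$ and the $Z_i^\pm$ by the approximations (4.2), with $\eta=\varepsilon\xi^2/16$. The resulting matrix $\widetilde{\mathcal A}$ satisfies $\|\widetilde{\mathcal A}-\mathcal A\|\leqslant2\eta$, and therefore

$$\|\widetilde{\mathcal A}^{-1}-\mathcal A^{-1}\|\leqslant\varepsilon/4. \tag{5.3}$$

By (4.1), $\widetilde{\mathcal A}$ is the Schur complement of a form in $d=O(KJ)$ vectors of $\mathbb R^n$, which we again call $\mathcal B$. Arrange these vectors as the columns of an $n\times d$ matrix $Y$, and denote the $k$th row by $Y_k$. Then

$$\mathcal B[Y]=\sum_{k=0}^{n-1}\Big(S_k[(TY)_k]+D_k[Y_k]\Big). \tag{5.4}$$

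The $d\times d$ matrices $S_k$ and $D_k$ are combinations of positive semidefinite matrices independent of $k$. The coefficients are $1/\lambda_{2k+1}^{(i)}$ and $\lambda_{2k}^{(i)}$, respectively, and $1$ for the two boundary terms.

The form $\mathcal B$ is positive definite, by the argument of Section 4 together with $h_-(0)>0$. So is $\theta S_k+D_k$ for $\theta>0$, since it is a form of the same kind with $n=1$.

Each auxiliary column is coupled only to one interface column or to two adjacent ones. Eliminating the auxiliary columns first leaves a tridiagonal pattern. Hence a positive definite matrix with this pattern and with $r\times r$ blocks is factored in $O(dr^3)$ ops, and a solve takes $O(dr^2)$.

The ordering of Section 4 would now cost $O(nK^3J^3)$ ops. We use instead conjugate gradients, with an additive Schwarz preconditioner in the index $k$.

Call *knots* the index $0$ and the powers $1,2,4,\dots$ which are less than $n$. For each knot $s\geqslant2$, let

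$$I_s=\{k:s<k<\min(2s,n)\},\qquad\bar I_s=\{k:s\leqslant k\leqslant\min(2s,n-1)\}.$$

Let $G_s[u]=\sum_{s\leqslant k<\min(2s,n)}(Tu)_k^2$, a form on vectors indexed by $\bar I_s$, and let $H_s$ be its principal submatrix on $I_s$. Then $G_s\preceq I$. Since $H_s$ is also a principal submatrix of $G$, we have $\omega^2I\preceq H_s\preceq I$.

Let $\Theta$ be the set of the powers of two in $(\omega^2/2,1]$. Define $\mathcal W\subseteq\mathbb R^n$ as the span of the unit vectors at the knots and of the vectors

$$(H_s+\theta I)^{-1}e,\qquad\theta\in\Theta\cup\{0\},$$

extended by zero, where $e$ is the first or the last unit vector of a nonempty $I_s$.

**Lemma 5.1.** *For every $Y$ there is a matrix $W$, with columns in $\mathcal W$ and with the same rows as $Y$ at the knots, such that $\mathcal B[W]\leqslant4\gamma^2\mathcal B[Y]$.*

*Proof.* Fix $s$, a vector $u$ on $\bar I_s$, and numbers $\alpha,\beta\geqslant0$. We first find $w$ in the restriction of $\mathcal W$ to $\bar I_s$, equal to $u$ at the knots, such that

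$$\alpha G_s[w]+\beta\|w\|^2\leqslant2\big(\alpha G_s[u]+\beta\|u\|^2\big). \tag{5.5}$$

If $\beta\geqslant\alpha$, take $w=0$ on $I_s$ and use $G_s\preceq I$.

Otherwise let $z=\beta/\alpha<1$. Denote by $w_\theta$ the minimizer of $G_s[w]+\theta\|w\|^2$ with the prescribed values at the knots. Since $G_s$ is tridiagonal, $w_\theta$ is admissible for $\theta\in\Theta\cup\{0\}$. If $z\geqslant\omega^2$, choose $\theta\in\Theta$ with $\theta\leqslant z\leqslant2\theta$. Then $w_\theta$ satisfies (5.5).

If $z<\omega^2$, take $w=w_0$. We have $G_s[u]=G_s[w]+G_s[u-w]$ and $\omega^2\|u-w\|^2\leqslant G_s[u-w]$. Thus $z\|w\|^2\leqslant2z\|u\|^2+2G_s[u-w]$, which again gives (5.5).

Now let $\mathcal B_s=G_s\otimes S_s+I\otimes D_s$, acting on the rows in $\bar I_s$. Diagonalize $S_s$ and $D_s$ by a common congruence, and apply (5.5) to each transformed column. This defines $W$ on $\bar I_s$, with $\mathcal B_s[W]\leqslant2\mathcal B_s[Y]$. The pieces agree with $Y$ at the knots, so they form a matrix $W$ with columns in $\mathcal W$.

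The terms $k=0,1$ of (5.4) involve only knots and are unchanged. Let $\mathcal B'$ be the sum of the other terms. By (2.3), $S_k$ and $D_k$ are within a factor $\gamma$ of $S_s$ and $D_s$ for $k\in\bar I_s$. Each index lies in at most two sets $\bar I_s$. Hence

$$\mathcal B'[W]\leqslant\gamma\sum_s\mathcal B_s[W]\leqslant2\gamma\sum_s\mathcal B_s[Y]\leqslant4\gamma^2\mathcal B'[Y].\qquad\square$$

**Theorem 5.2.** *Suppose that the $K$ layers share one rule and satisfy (2.2) and (2.3) with $\gamma=128$. Let $L=\log(nK\kappa(1+\tau)/(\varepsilon\omega))$. Given incoming intensities of norm at most $1$, the outgoing intensities and the vectors $f_++f_-$ at all interfaces can be computed with error at most $\varepsilon$ in $O(nKL^6)$ ops. For arbitrary scattering laws, scaled so that $\lambda_1^{(i)}=32$, the hypotheses hold with $\kappa=64n^2$.*

*Proof.* Let $\mathcal V_0$ be the space of the matrices whose rows vanish at the knots, and $\mathcal V_1$ the space of those with columns in $\mathcal W$. Let $\mathcal C_j$ be the solution operator of the Galerkin problem for $\mathcal B$ on $\mathcal V_j$.

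The additive Schwarz lemma [20, Ch. 2] states the following. If every $Y$ splits as $Y^{(0)}+Y^{(1)}$, with $Y^{(j)}\in\mathcal V_j$ and $\mathcal B[Y^{(0)}]+\mathcal B[Y^{(1)}]\leqslant\gamma_0\mathcal B[Y]$, then

$$\gamma_0^{-1}\mathcal B^{-1}\preceq\mathcal C_0+\mathcal C_1\preceq2\mathcal B^{-1}.$$

By Lemma 5.1, the splitting $Y=(Y-W)+W$ gives an absolute constant $\gamma_0$.

On $\mathcal V_0$, the form $\mathcal B$ is within a factor $\gamma$ of the direct sum of the matrices $H_s\otimes S_s+I\otimes D_s$. We replace $\mathcal C_0$ by the direct sum of

$$\sum_{\theta\in\Theta}\chi(H_s/\theta)\otimes(\theta S_s+D_s)^{-1},\qquad\chi(x)=\frac{x^2}{(1+x)^4}. \tag{5.6}$$

Let $z\in[\omega^2,1]$ be an eigenvalue of $H_s$. We have

$$(\theta S_s+D_s)^{-1}\preceq\max(1,z/\theta)(zS_s+D_s)^{-1},\qquad\sum_{\theta\in\Theta}\chi(z/\theta)\max(1,z/\theta)\leqslant4.$$

On the other hand, for $\theta\leqslant z\leqslant2\theta$ we have $\chi(z/\theta)\geqslant4/81$ and $\theta S_s+D_s\preceq zS_s+D_s$. So (5.6) lies between $4/81$ and $4$ times $(H_s\otimes S_s+I\otimes D_s)^{-1}$. The preconditioned matrix therefore has condition number $O(1)$.

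We run conjugate gradients on $\mathcal BY=(b,0)$, starting from zero. The exact solution has energy $b^T\widetilde{\mathcal A}^{-1}b\leqslant8/\xi$. The energy of an error is at least $\xi/2$ times the squared norm of its interface part. Hence $O(L)$ steps give $\widetilde{\mathcal A}^{-1}b$ with error $\varepsilon/2$. By (5.3) and $\|b\|\leqslant2$, the total error in $\Phi$ is at most $\varepsilon$.

It remains to count the operations. We have $d=O(KL^2)$ and $|\Theta|=O(L)$. A product with $\mathcal B$ costs $O(nd)$ ops, and a product with all the matrices (5.6) costs $O(ndL)$.

The dimension $r$ of $\mathcal W$ satisfies both $r\leqslant n$ and $r=O(L^2)$. Orthogonalizing within each $I_s$ gives, in $O(nL^2)$ ops, a basis with $O(L)$ nonzero entries in each row. The Galerkin matrix on $\mathcal V_1$ is then formed in $O(nKL^2+dr^2)$ ops and factored in $O(dr^3)=O(nKL^6)$ ops. Applying $\mathcal C_1$ costs $O(ndL+dr^2)=O(nKL^4)$. So all the steps together take $O(nKL^5)$ ops, and the changes of basis take $O(Kn\log^2n)$. □

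## 6. The continuous equation

We return to the half-space, with a nonnegative phase function of degree $N$, and do not rescale $\lambda_l=1-c\beta_l$. Let $\mathbf p(\mu)=(\sqrt{2l+1}\,P_l(\mu))_{l=0}^N$ and $\Delta=\operatorname{diag}(\beta_0,\dots,\beta_N)$. Note that $\|\mathbf p(\mu)\|\leqslant N+1$ and $\|\Delta\|\leqslant1$. The equation before discretization is

$$\mu\,\partial_xf+f=c\,\mathbf p(\mu)^T\Delta\,u(x),\qquad u(x)=\frac12\int_{-1}^1\mathbf p(\mu)f(x,\mu)\,d\mu.$$

The reflection operator $\mathcal X_c$ on $L^2(0,1)$ maps $f(0,\mu)$ to $\mu f(0,-\mu)$. Up to normalization, its kernel is Chandrasekhar's scattering function [4]. For $c<1$, integrating in $x$ for each $\mu$ gives

$$\mathcal X_c=\tfrac c2\,\mathcal E_-^*\Delta(I-c\,\mathcal K\Delta)^{-1}\mathcal E_+,\qquad(\mathcal E_\pm f)(x)=\int_0^1e^{-x/\mu}\mathbf p(\pm\mu)f(\mu)\,d\mu. \tag{6.1}$$

Here $\mathcal K$ is the Wiener–Hopf operator on $L^2(0,\infty)^{N+1}$ with symbol

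$$\frac12\int_{-1}^1\frac{\mathbf p(\mu)\mathbf p(\mu)^T}{1+\mathrm it\mu}\,d\mu,\qquad t\in\mathbb R,$$

and $\|\mathcal K\|\leqslant1$ by orthonormality. The Neumann series in (6.1) is the sum over the orders of scattering. In the critical case $\mathcal X_1$ is the limit as $c\uparrow1$, whose existence in norm is part of the proof below.

For $m\geqslant3$, split $[0,1]$ at the points $2^{-1},\dots,2^{-m}$, and use the Gauss–Legendre rule with $N+m$ nodes on each piece. This rule has $n=(m+1)(N+m)$ nodes, and $1/\omega=O(2^m(N+m)^2)$. Let $\mathcal J$ map $v\in\mathbb R^n$ to the piecewise polynomial of degree less than $N+m$ with values $v_i/\sqrt{c_i}$ at the nodes. It is an isometry into $L^2(0,1)$. Denote by $X_c$ the solution of (1.1) for this rule.

Since $\lambda_{N+1}=\lambda_{N+2}=1$, Lemma 2.2 gives

$$1/\kappa_0\leqslant\lambda_l\leqslant2\quad\text{for }l\geqslant1,\qquad\kappa_0=16(N+2)(N+3). \tag{6.2}$$

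We need a perturbation bound near the critical case which does not deteriorate as $\omega\to0$.

**Lemma 6.1.** *If $0\leqslant c'\leqslant c\leqslant1$ and $\delta=c-c'$, then $\|X_{c'}-X_c\|=O(\kappa_0\sqrt\delta)$, uniformly in $m$.*

*Proof.* By (3.3), $0\preceq X_c+\Omega\preceq2\Omega$. So we may assume that $\kappa_0\sqrt\delta$ is smaller than a fixed constant. Let primes refer to $c'$, and set $\epsilon=\kappa_0\delta$. By (6.2), $|\lambda_l'/\lambda_l-1|\leqslant\epsilon$ for $l\geqslant1$, while $\lambda_0'=\lambda_0+\delta$.

Since $a_1=1/\sqrt3$ and $a_2<1$, the identity $a_1v_0=(Tv)_0-a_2v_1$ gives $v_0^2\leqslant12F[v]+6\kappa_0\Lambda_e[v]$. Consequently

$$(1-\epsilon)\Lambda_e\preceq\Lambda_e'\preceq(1+7\epsilon)\Lambda_e+12\delta F,\qquad(1+\epsilon)^{-1}F\preceq F'\preceq(1-\epsilon)^{-1}F.$$

The monotonicity of the geometric mean and the scalar inequality $\sqrt{x+y}\leqslant\sqrt x+\sqrt y$ yield

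$$(1-O(\epsilon))Z\preceq Z'\preceq(1+O(\epsilon))\big(Z+\sqrt{12\delta}\,F\big).$$

Moreover $F\preceq\kappa_0\Gamma^2\preceq\kappa_0\Gamma$. Hence $\Gamma+Z'$ is within a factor $1+O(\kappa_0\sqrt\delta)$ of $\Gamma+Z$. By (3.3), the same holds for $X_{c'}+\Omega$ and $X_c+\Omega$, which have norm at most $2$. □

**Theorem 6.2.** *Let the phase function be nonnegative and of degree $N$, let $0\leqslant c\leqslant1$, and set $L=\log((N+2)/\varepsilon)$. For some $m=O(L)$, Algorithm 1 computes in $O((N+L)L^7)$ ops a representation of a matrix $\widetilde X$ such that*

$$\|\mathcal X_c-\mathcal J\widetilde X\mathcal J^*\|\leqslant\varepsilon$$

*in the operator norm of $L^2(0,1)$.*

*Proof.* Let first $c<1$. The decaying solutions of (3.1) can be integrated in the same way as in the continuous case. So $X_c$ is given by (6.1), with the integrals over $\mu$ replaced by the rule. Call the resulting operators $\widehat{\mathcal K}$ and $\widehat{\mathcal E}_\pm$. Discrete orthonormality gives $\|\widehat{\mathcal K}\|\leqslant1$, and all of $\mathcal E_\pm,\widehat{\mathcal E}_\pm$ have norm at most $N+1$.

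For a piece $[a,2a]$ and real $t$, we have $|1\pm\mathrm it\mu|\geqslant1/\sqrt2$ on $\mathbb D_a$. Apply Lemma 2.1 to $(1\pm\mathrm it\mu)^{-1}$. The product of the approximating polynomial with $\mathbf p\mathbf p^T$ is integrated exactly. The piece next to zero has length $2^{-m}$. Comparing the symbols, we get

$$\|\mathcal K-\widehat{\mathcal K}\|=O\big((N+1)^22^{-m}\big).$$

The kernel of $\widehat{\mathcal E}_\pm\mathcal J^*$ is the piecewise interpolant in $\mu$ of $e^{-x/\mu}\mathbf p(\pm\mu)$. On $\mathbb D_a$, with $a\leqslant1/2$, we have $\operatorname{Re}(1/\mu)\geqslant4/5$. So $e^{-x/\mu}$ is within $2^{1-m}e^{-4x/5}$ of a polynomial of degree less than $m$ on $[a,2a]$. The product of this polynomial with $\mathbf p$ is reproduced by interpolation.

On any piece, the $L^2$ norm of an interpolant is at most the largest nodal value times the square root of the length. We apply this to the remainder on the dyadic pieces, and to the function itself on $[0,2^{-m}]$. In the Hilbert–Schmidt norm, this gives

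$$\|\mathcal E_\pm-\widehat{\mathcal E}_\pm\mathcal J^*\|=O\big((N+1)2^{-m/2}\big).$$

It follows from (6.1) that

$$\|\mathcal X_c-\mathcal JX_c\mathcal J^*\|=O\big((N+1)^4\,2^{-m/2}(1-c)^{-2}\big). \tag{6.3}$$

Letting $m\to\infty$ shows that Lemma 6.1 also holds for $\mathcal X_c$ with $c<1$. Thus the limit $\mathcal X_1$ exists, and the estimate extends to $c=1$.

Now let $c\leqslant1$. Take for $\delta$ a small constant multiple of $(\varepsilon/\kappa_0)^2$, and let $c'=\min(c,1-\delta)$. Replacing $c$ by $c'$ changes each of $\mathcal X_c$ and $X_c$ by at most $\varepsilon/4$. At $c'$, the bound (6.3) is at most $\varepsilon/4$ for some $m=O(L)$.

Finally, apply Theorem 4.2 with tolerance $\varepsilon/4$. By (6.2), condition (2.2) holds after scaling with $\kappa=2\kappa_0$. Since $n=O((N+L)L)$ and $\log(1/\omega)=O(L)$, the cost is as stated. □

## 7. Numerical stability

For equation (1.1), the matrix factored by Algorithm 1 does not become singular in the critical case. The nodes and weights of Lemma 4.1 lie between $e^{-O(L)}$ and $e^{O(L)}$, and so do the eigenvalues of $F$ and $G$. Hence $\mathcal B$ has norm $e^{O(L)}$, and its quadratic form is at least

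$$e^{-O(L)}\sum_j\big(\|v-y_j\|^2+\|v-\widehat y_j\|^2+\|\widehat y_j\|^2\big).$$

Its condition number is therefore $e^{O(L)}$, whatever the albedo. Since the Cholesky factorization is backward stable, $O(L)$ digits suffice for the work in the polynomial basis once $T$ is known. For the Gauss–Legendre rule on $[-1,1]$, the matrix $T$ is explicit, with $a_l=l/\sqrt{4l^2-1}$.

We make no stability claim for the fast computation of $T$ and the fast change of basis at arbitrary nodes. We have not optimized the constants or run numerical experiments, so we do not know from which size on these algorithms are faster than the dense ones.

## 8. Generalizations and future work

Theorems 4.2 and 5.2 also apply to the higher azimuthal harmonics of a phase function of degree $N$, if the rule is exact in degree $2N$. For the $j$th harmonic, the weights are replaced by $c_i(1-\omega_i^2)^j$, normalized, and $\lambda_l$ is replaced by $\lambda_{l+j}$. Conditions (2.2) and (2.3) follow, after scaling, from (6.2) and Lemma 2.2. With a Gauss rule and $n=O(N)$, all the harmonics of the outgoing radiation thus cost $N^2K$ ops up to logarithmic factors, against $O(N^4K)$ for the dense methods.

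Three cases are not covered. The first is a nonzero angular shift. The second is the collocation of a phase function at a rule which is not exact up to twice its degree, as when $2n$ Legendre terms are kept with a Gauss rule on each hemisphere. The scattering matrix is then no longer diagonal in the polynomial basis. The third is scattering which is not self-adjoint, as in fully polarized or general multigroup transport, where the geometric mean in (3.3) is not available.

It would also be interesting to know whether the reflection matrix of a stack of layers has a factored representation of nearly linear size which can be computed without iteration.
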